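# Interval reachability of irreducible network classes: monotone, affine or universal

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper classifies families of networked continuous-time systems by the difficulty of tight interval reachability analysis. A family consists of all networks that can be wired, with nonnegative weights, from a finite library of smooth components acting on scalar nodes. The library is assumed irreducible: a node in any state can be influenced from any open set of states. We prove that all its networks have sign-stable sensitivity if and only if the library is monotone with respect to an orthant, or affine after a change of variable on each node. Every other irreducible library is universal: up to an offset and a positive scale factor on the output, its time-invariant networks approximate every continuous function on a small cube. For each of these universal libraries, enclosing a reachable interval within any constant factor is NP-hard, even with a fixed horizon and bounded total coupling at each node. The classification is applied to traffic, oscillator, population and reaction networks.

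**Keywords.** Reachability analysis, monotone systems, computational complexity.

## I. Introduction

Interval reachability analysis asks for a box containing all states that a system can reach at a given time from a box of initial states. It is a basic operation in abstraction-based control synthesis [1]. The smallest such box is easy to find for monotone systems [2], [3] and for linear systems. Both cases are covered by a condition introduced in [4] and developed by Meyer, Coogan and Arcak [5]. If no entry of the sensitivity matrix changes sign over the initial box, then at most $2n$ trajectories give the exact bounds in dimension $n$.

Outside this condition, general methods give up tightness or efficiency. The extension to bounded sensitivity in [5] is conservative, and the sensitivity bounds are refined by sampling, at a cost exponential in $n$ [5], [6]. Tight mixed-monotone decompositions exist in great generality, but they are defined by optimization over boxes [7], [8]. The known obstructions do not say which models are difficult. NP-hardness of range computation [9] uses freely chosen polynomials, and the sample lower bounds of [10] do not apply to methods that know the model.

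It is therefore natural to look for a third tractable class. Sign-stability is formally much weaker than monotonicity or linearity, and a class could also be tractable for another reason, such as hidden convexity. We study this question for classes given by a list of junctions, reactions or couplings that may be wired into any network. Under an irreducibility assumption, we show that no third class has sign-stable sensitivity, and that no third class is tractable unless P = NP.

The model for this result is Post's theorem [11]: Boolean gates together with constants generate all Boolean functions unless they are all monotone or all affine. Complexity dichotomies indexed by a library go back to Schaefer [12]. For feedforward neural networks, reachability is NP-hard for a wide range of nonlinear activations [13]. For flows, universal approximation and interpolation have been derived from nonlinearity in [14]–[16]. Those results use time-varying controls and a supply of signed linear maps. For steady states of thermodynamic networks, [17] shows that negative differential conductance permits universal approximation, whereas cooperative networks realize only monotone maps. In our setting the components are arbitrary and the weights are constant and nonnegative. No linear operation is given, and a component may disturb every node that it reads.

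The paper makes three contributions, for finite irreducible libraries of smooth components with scalar nodes.

1) Section III treats the monotone and affine cases and extracts a local witness from the failure of each.
2) Section IV shows that these two witnesses make a library universal, up to rescaling of the output.
3) Section V deduces that reachable intervals are then NP-hard to approximate within any constant factor.

Section VI applies the classification to standard models.

## II. Problem formulation

### A. Libraries and networks

Fix a finite set of node *types*. Each type $s$ has a nonempty open interval $I_s\subseteq\mathbb R$ of states. Let $\Omega$ be the disjoint union of these intervals. Its points are called *values*, so each value has a type.

A *component* with $k\ge1$ ports of types $s_1,\dots,s_k$ is a $C^\infty$ map
$$g:I_{s_1}\times\dots\times I_{s_k}\to\mathbb R^k .$$
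A *library* is a finite set of components.

A *network* has $n$ typed nodes and finitely many weighted *placements*. A placement $e$ puts the ports of a component $g$ on distinct nodes $v_1,\dots,v_k$ of the correct types. Its vector field $f_e$ has entry $g_i(x_{v_1},\dots,x_{v_k})$ at node $v_i$ and is zero elsewhere. The dynamics are
$$\dot x=\sum_e w_ef_e(x),\qquad w_e\ge0. \tag{1}$$
The *load* of a node is the sum of the weights of the placements that use it. The load of a network is the largest load of its nodes.

Let $\Phi(t;x_0)$ be the flow of (1) and $S(t;x_0)=\partial\Phi(t;x_0)/\partial x_0$ its sensitivity. A time $T\ge0$ and a compact box $X_0$ are *admissible* if all solutions from $X_0$ exist on $[0,T]$. The reachable interval of node $i$ is
$$R_i=\{\Phi_i(T;x_0):x_0\in X_0\},$$
and $|R_i|$ is its length. The sensitivity is *sign-stable* if $S_{ij}(T;x_0)S_{ij}(T;x_0')\ge0$ for all $i,j$ and all $x_0,x_0'\in X_0$.

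The following problem has fixed parameters: a library, a factor $\rho\ge1$, a tolerance $\varepsilon>0$, a load bound $L>0$ and a compact set $K\subset\Omega$.

**Problem 1.** We are given a network with rational weights and load at most $L$, a node $o$, and a rational box $X_0$ from which all node states remain in $K$ up to time $T=1$. Find an interval that contains $R_o$ and has length at most $\rho|R_o|+\varepsilon$.

### B. The classification

A *link* is a tuple $(g,i,j,a)$, where $g$ is a component, $i\ne j$ are ports, and $a$ is a point with $\partial_jg_i(a)\ne0$. It starts at the value $a_j$, ends at the value $a_i$, and has *gain* $\partial_jg_i(a)$. A *walk* is a nonempty sequence of links, each starting at the value where the previous one ends. Its gain is the product of their gains.

**Assumption 2 (irreducibility).** For every nonempty open $U\subseteq\Omega$ and every $b\in\Omega$, there is a walk from some value in $U$ to $b$.

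**Remark 3.** For analytic components, it suffices that every value is the end of a link and that the links make the graph of types strongly connected. Indeed, the set of values with a walk to $b$ is then nonempty and open. If it meets $I_s$ and some link goes from type $s'$ to type $s$, it is dense in $I_{s'}$, because a nonzero analytic function cannot vanish on an open box.

**Definition 4.** A library is

- *monotone* if there are signs $\sigma_s\in\{-1,1\}$ such that $\sigma_{s_i}\sigma_{s_j}\partial_jg_i\ge0$ everywhere, for all components $g$ and ports $i\ne j$;
- *affine* if there are smooth $h_s:I_s\to\mathbb R$ with $h_s'>0$ such that each $h_{s_i}'(z_i)g_i(z)$ is an affine function of $h_{s_1}(z_1),\dots,h_{s_k}(z_k)$;
- *universal* if there is a compact interval $J\subset\Omega$ of positive length with the following property. For every $m$, every continuous $H:J^m\to\mathbb R$ and every $\varepsilon>0$, there are a network with $m$ input nodes and an output node $o$, initial values $x'$ for the non-input nodes, and constants $c\in\mathbb R$ and $\eta>0$ such that
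$$|\Phi_o(1;\xi,x')-c-\eta H(\xi)|\le\eta\varepsilon\qquad\text{for all }\xi\in J^m. \tag{2}$$

**Theorem 5.** Under Assumption 2, the following are equivalent.

(a) The library is monotone or affine.

(b) Every network has sign-stable sensitivity for all admissible $T$ and $X_0$.

(c) For every network and all admissible $T$ and $X_0$, both endpoints of every $R_i$ are attained at vertices of $X_0$.

(d) The library is not universal.

If these conditions hold, Problem 1 with $\rho=1$ is solvable in polynomial time for every fixed $\varepsilon,L,K$. If they fail, then for every $\rho\ge1$ and $L>0$ there are $\varepsilon$ and $K$ for which Problem 1 is NP-hard.

The proof is completed in Section V.

**Remark 6.** The theorem concerns whole classes. A particular network from a universal library may still be sign-stable on a particular box.

Assumption 2 cannot be dropped. The two-type library on $\mathbb R$ with the single component $\dot z_1=0$, $\dot z_2=z_1^2$ is neither monotone nor affine. Its outputs are sums of functions of one variable, so it is not universal either.

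The scale factor $\eta$ is also needed. The one-type library on $\mathbb R$ with component $(-z_1-\tanh z_2,\,0)$ is universal by the theorem, but all its flows are nonexpansive in the maximum norm.

## III. Libraries with sign-stable sensitivity

### A. The two tractable cases

The first lemma collects standard facts about monotone and linear systems.

**Lemma 7.** In Theorem 5, (a) implies (b), and (b) implies (c). Under (a), Problem 1 with $\rho=1$ is solvable in polynomial time.

*Proof.* In the monotone case, let $\Sigma$ be the diagonal matrix of the signs of the nodes, and let $f$ be the vector field (1). The matrix $\Sigma\,Df\,\Sigma$ has nonnegative off-diagonal entries, so the variational equation gives $\Sigma S\Sigma\ge0$.

In the affine case, write $h_i$ for the coordinate function of node $i$. The variables $\zeta_i=h_i(x_i)$ satisfy $\dot\zeta=A\zeta+b$. Hence
$$S_{ij}(T;x_0)=(e^{AT})_{ij}\,\frac{h_j'(x_{0,j})}{h_i'(\Phi_i(T;x_0))},$$
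whose sign does not depend on $x_0$. This proves (b).

Under (b), each $\Phi_i$ is monotone in each coordinate, in a direction that is fixed over $X_0$. This gives (c), as in [4], [5].

For the algorithm, the load bound gives bounds on $f$ and $Df$ in the maximum norm that do not depend on $n$. Replace the components by fixed rational polynomial approximations on a compact neighborhood of $K$. A fixed number of Euler steps then simulates one trajectory to any fixed accuracy, in polynomial time.

In the monotone case the two extremal vertices are known. In the affine case $\|A\|_\infty$ is bounded independently of $n$. Fixed rational approximations of the library coefficients and a truncated exponential series therefore give row $o$ of $e^A$ with any fixed $\ell_1$ error. Choose the two vertices from the signs of this approximate row. The loss in each endpoint is at most a fixed multiple of that error. In both cases, compute the endpoints to within $\varepsilon/4$ and move them outward by $\varepsilon/4$. ∎

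### B. Witnesses outside these cases

From here to the end of Section V, Assumption 2 is in force. In particular, every value is the end of a link. Call a value *active* if some link starts there. Active values are dense in $\Omega$.

The next argument adapts the signed-graph test for orthant monotonicity [2] to gains whose signs depend on the state.

**Lemma 8.** If the library is not monotone, there is a walk of negative gain from some value $p$ to itself.

*Proof.* The end of a link can be moved slightly without changing its start or the sign of its gain. An active value therefore has links to all points of a nonempty open set. By Assumption 2, it has a walk to every value.

Fix an active value $p$. Let $U^+$ and $U^-$ be the sets of ends of walks from $p$ with positive and negative gain, respectively. These sets are open and cover $\Omega$.

Suppose they are disjoint. Each interval $I_s$ then lies in one of them, which defines a sign $\sigma_s$. A link from type $s$ to type $s'$ extends some walk from $p$, so its gain has sign $\sigma_s\sigma_{s'}$. The library is then monotone, a contradiction.

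Thus $U^+\cap U^-$ is nonempty and open, and contains an active value $b$. Appending a walk from $b$ to $p$ gives closed walks of both signs. ∎

To describe nonlinearity, freeze all arguments of a component but one. For a component $g$, a point $a$ and ports $j\neq i$, define
$$v(y)=g_i(a)|_{a_i=y},\qquad B(y)=\partial_jg_i(a)|_{a_i=y},\qquad \gamma(y)=g_i(a)|_{a_j=y}.$$
We call $v$ a *drift*, $B$ an *input field* and $\gamma$ an *observation*. Drifts are also defined for one-port components. For functions on the same $I_s$, write $\mathcal L_B\phi=B\phi'$.

**Lemma 9.** If the library is not affine, at least one of the following holds.

- (N1) $\partial_j\partial_lg_i\not\equiv0$ for some component $g$ and distinct ports $i,j,l$.
- (N2) $\mathcal L_B\mathcal L_B\gamma\not\equiv0$ for some $B,\gamma$ on the same $I_s$.
- (N3) $\mathcal L_B\gamma$ is constant and $\mathcal L_B\mathcal L_B\mathcal L_v\gamma\not\equiv0$, for some $B,v,\gamma$ on the same $I_s$.

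*Proof.* Suppose that all three fail. For any $B,\gamma$ on $I_s$, the function $u=B\gamma'$ satisfies $Bu'=0$. Hence $(u^2)'=2\gamma'Bu'=0$, and $u$ is constant.

Each $I_s$ contains an active value, which is also the end of a link. There are therefore $B_s,\gamma_s$ on $I_s$ for which the constant $B_s\gamma_s'$ is nonzero. Set $h_s=\pm\gamma_s$, with the sign chosen so that $h_s'>0$. For all input fields and observations on $I_s$, the functions
$$Bh_s'\qquad\text{and}\qquad \frac{\gamma'}{h_s'}=\frac{B_s\gamma'}{B_sh_s'} \tag{3}$$
are constant.

Put $\zeta_j=h_{s_j}(z_j)$ and $\tilde g_i(\zeta)=h'_{s_i}(z_i)g_i(z)$. For $j\ne i$,
$$\frac{\partial\tilde g_i}{\partial\zeta_j}=\frac{h'_{s_i}(z_i)\,\partial_jg_i(z)}{h'_{s_j}(z_j)}.$$
By (3), this does not depend on $z_i$ or $z_j$. Since (N1) fails, it does not depend on the other variables. Thus
$$\tilde g_i=\phi(\zeta_i)+\sum_{j\ne i}c_j\zeta_j$$
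for some function $\phi$ and constants $c_j$.

Let $s=s_i$ and let $v$ be a drift obtained from $g_i$. Then $\mathcal L_v\gamma_s=\pm\phi(\zeta_i)+\text{const}$, and $\mathcal L_{B_s}$ is a nonzero constant multiple of $d/d\zeta_i$. Since (N3) fails, $\phi''=0$. The library is affine. ∎

## IV. Universality of the remaining libraries

In this section the library is neither monotone nor affine. We use Lemma 9 to multiply weak signals and Lemma 8 to subtract them. The tree expansion below is a variant of Butcher's elementary differentials [18]. Extracting polynomials by finite differences in the weights is a familiar device from neural network approximation [19].

Choose a link $(g,i,j,a)$ whose end $a_i$ is active, which is possible by moving the end of any link. Let $\gamma_0$ be its observation. Fix a compact interval $J$ around $a_j$, with rational endpoints, on which $\gamma_0'\ne0$. The input nodes start at $\xi\in J^m$.

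### A. Multiplication along trees

In this subsection the input nodes are held constant at $\xi$. This restriction is removed in Section IV-B.

A *tree* $\tau$ is defined recursively. It has a *top placement* of a component $g$, with a distinguished *root port* $i$. At most one of the other ports is on an input node. Each remaining port $j$ is on a new *private node* with a prescribed initial value $a_j$. Finally, $r\ge0$ trees $\tau_1,\dots,\tau_r$, each with its own private nodes, have their root ports placed on private nodes $j_1,\dots,j_r$ of the top placement. These nodes need not be distinct. The private nodes of the subtrees also count as private nodes of $\tau$.

Let $\tau^\circ$ be the set of all placements except the top one, and let $d=|\tau^\circ|$. Write $g^\tau(y,z)$ for $g_i$ as a function of the root value $y$ and the private states $z$, suppressing any dependence on $\xi$. For $e\in\tau^\circ$, let $X_e=\sum_v(f_e)_v\,\partial_v$, where the sum is over private nodes. The *field* of $\tau$ is
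$$V_\tau(y,\xi)=\sum_{(e_1,\dots,e_d)}X_{e_d}\cdots X_{e_1}g^\tau .$$
The sum is over all orderings of $\tau^\circ$, and is evaluated at the initial private states.

Let $z(t;w)$ be the private trajectory when the top placement is omitted and the others have weights $w$. The term of degree $d$ in the Taylor expansion of $g^\tau(y,z(t;w))$ at $w=0$ is $\frac{t^d}{d!}(\sum_ew_eX_e)^dg^\tau$. Therefore
$$\partial_{w_1}\cdots\partial_{w_d}\,g^\tau(y,z(t;w))\big|_{w=0}=\frac{t^d}{d!}V_\tau(y,\xi). \tag{4}$$

**Lemma 10.** Put $Y_k=V_{\tau_k}(z_{j_k},\xi)\,\partial_{j_k}$. There are positive integers $m_\pi$, indexed by the permutations of $\{1,\dots,r\}$, such that
$$V_\tau=\sum_\pi m_\pi\,Y_{\pi(r)}\cdots Y_{\pi(1)}\,g^\tau, \tag{5}$$
evaluated at the initial private states.

*Proof.* Let $Z_k$ be the set of private variables of $\tau_k$. The operators of $\tau_k^\circ$ involve only $Z_k$ and the constants $\xi$. No operator outside $\tau_k$ involves $Z_k$. Thus the operators of $\tau_k^\circ$ commute with all operators outside $\tau_k$, and with $\partial_{j_k}$.

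In any ordering, the first operator of $\tau_k$ acts on a function independent of $Z_k$. The term vanishes unless that operator belongs to the top placement of $\tau_k$. In that case it can be replaced by its root part $g^{\tau_k}\partial_{j_k}$. The operators of each $\tau_k^\circ$ can then be moved to act after all root parts, keeping their order.

After the root parts have acted, the variables $Z_k$ occur in only one factor of each product. This factor is $g^{\tau_k}$ or one of its derivatives in $z_{j_k}$. Summing over the orderings of $\tau_k^\circ$ and evaluating at the initial values replaces $g^{\tau_k}$ by $V_{\tau_k}$.

This gives (5), where $m_\pi$ counts the interleavings of $r$ sequences of lengths $|\tau_k^\circ|+1$ whose first elements appear in the order $\pi$. ∎

**Lemma 11.** For every value $p$, continuous $H:J^m\to\mathbb R$ and $\varepsilon>0$, there are finitely many trees and real coefficients such that
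$$\Big|H(\xi)-c_0-\sum_\tau c_\tau V_\tau(p,\xi)\Big|\le\varepsilon\qquad\text{on }J^m. \tag{6}$$
Their root ports have the type of $p$, and their top placements use no input node.

*Proof.* Call a function $F(\xi)$ *available* if some tree has field $W(y)F(\xi)$ with $W$ smooth and not identically zero.

*Relays.* Suppose that $F$ is available, and let $B$ be any input field, defined by $(g,i,j,a)$. We claim that some tree has field
$$c\,B(y)F(\xi),\qquad c\ne0. \tag{7}$$
By Assumption 2, there is a walk from a value $b$ with $W(b)\ne0$ to $a_j$. Use its first link as a new top placement, with initial values given by the point of the link. Attach the given tree at the starting port of the link. By (5), the new field is $W(b)B_1(y)F(\xi)$, where $B_1$ is the input field of that link. The function $B_1$ is nonzero at the end of the link. Repeat along the walk, and then once more with $(g,i,j,a)$. This gives (7), with a top placement that uses no input node.

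*Inputs.* Place the link defining $\gamma_0$ with its starting port on input $l$. At the end value of that link, the field of this tree equals $\gamma_0(\xi_l)$. That value is active, so the tree can be attached under a further link starting there. Thus $\gamma_0(\xi_l)$ is available.

*Products.* Let $F_1,F_2$ be available. We treat the three cases of Lemma 9. In each, the top placement is a component $g$ with root port $i$ and initial values given by a point $a$.

Under (N1), choose $a$ with $\partial_j\partial_lg_i(a)\ne0$. Choose input fields with $B_1(a_j)\ne0$ and $B_2(a_l)\ne0$. Using (7), attach trees with fields $c_1B_1F_1$ at port $j$ and $c_2B_2F_2$ at port $l$. By (5), the resulting field is $W(y)F_1F_2$, where $W(a_i)$ is a nonzero multiple of $\partial_j\partial_lg_i(a)$.

Under (N2), let $\gamma$ be defined by $(g,i,j,a)$, with $a_j$ chosen so that $\mathcal L_B\mathcal L_B\gamma(a_j)\ne0$. Attach trees with fields $c_1BF_1$ and $c_2BF_2$, both at port $j$. The field is again $W(y)F_1F_2$, and $W(a_i)$ is a nonzero multiple of $\mathcal L_B\mathcal L_B\gamma(a_j)$.

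Under (N3), choose $a_j$ with $\mathcal L_B\mathcal L_B\mathcal L_v\gamma(a_j)\ne0$. At port $j$, attach the same two trees and a one-placement tree with field $v$. The field has the form $W(y)F_1F_2$. At $y=a_i$, the terms of (5) in which $\mathcal L_B$ acts first vanish, because $\mathcal L_B\gamma$ is constant. The other terms give a nonzero multiple of $\mathcal L_B\mathcal L_B\mathcal L_v\gamma(a_j)$.

Hence all nonconstant monomials in $\gamma_0(\xi_1),\dots,\gamma_0(\xi_m)$ are available. Apply (7) with $B(p)\ne0$. Since $\gamma_0$ is injective on $J$, the Weierstrass theorem gives (6). ∎

### B. Realization by a time-invariant network

The coefficients in (6) may be negative, and actual input nodes move when components are attached to them. We now handle both issues, with constants that do not depend on the size of the network.

**Lemma 12.** For every compact $K_0\subset\Omega$ there are a compact $K\subset\Omega$ and constants $\varrho,G,L_0,C>0$ such that the following hold on $[0,1]$, for all networks of load at most $L_0$ and all initial values within $\varrho$ of $K_0$.

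(i) The states stay in $K$, where all $|g_i|\le G$. Each node moves by at most $G$ times its load.

(ii) Consider two such networks with the same placements. Suppose their initial states differ by at most $\omega$ in the maximum norm, and the absolute differences of their weights have load at most $\omega$. Then their trajectories differ by at most $C\omega$.

(iii) If the vector field is $f^0+\eta f^1$, where $f^1$ has load at most $L_1$, then $\|\partial_\eta^2\Phi\|_\infty$ is bounded in terms of $G,L_0,L_1$ only.

*Proof.* Choose $\varrho$ and $K$ so that $K$ meets each $I_s$ in a compact interval and contains the $2\varrho$-neighborhood of $K_0$. Let $G$ bound $|g_i|$, $\sum_j|\partial_jg_i|$ and $\sum_{j,l}|\partial_j\partial_lg_i|$ for arguments in $K$. Set $L_0=\varrho/G$.

For a field $f$ of load $L$, the norms of $f$, $Df$ and $D^2f$ induced by the maximum norm are at most $GL$ on this box. This gives (i), and Gronwall's inequality gives (ii). For (iii), the derivatives $x_\eta$ and $x_{\eta\eta}$ start at zero and satisfy
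$$\dot x_\eta=Df\,x_\eta+f^1,\qquad \dot x_{\eta\eta}=Df\,x_{\eta\eta}+D^2f(x_\eta,x_\eta)+2Df^1x_\eta .$$
Apply Gronwall's inequality to each. ∎

**Theorem 13.** Let the library be irreducible and neither monotone nor affine. Fix a finite set $\mathcal H$ of continuous functions on $J^r$, an integer $\Delta$, and $\varepsilon,L>0$. There are $\eta>0$ and a compact $K\subset\Omega$ with the following property.

Let
$$H(\xi)=\frac1M\sum_{\nu=1}^M H_\nu(\xi^\nu),\qquad H_\nu\in\mathcal H, \tag{8}$$
where each $\xi^\nu$ lists $r$ distinct coordinates of $\xi\in J^m$ and each coordinate occurs in at most $\Delta$ terms. Then there are a network of load at most $L$, a box $X_0=J^m\times X'$ with nonempty interior, and a constant $c$ such that (2) holds for all $x'\in X'$. All states starting from $X_0$ remain in $K$ on $[0,1]$. The weights and the box are rational, and can be computed in polynomial time from the list of terms in (8).

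*Proof.* It suffices to obtain (2) with $5\varepsilon$ in place of $\varepsilon$.

By Lemma 8, fix a closed walk at a value $p$, with $\ell$ links and gain $-\kappa<0$. Fix an expansion (6) at $p$ for each function in $\mathcal H$. Let $K_0$ consist of $J$, the initial values in these trees, and all coordinates of the points defining the closed walk. Apply Lemma 12, decreasing $L_0$ so that $L_0\le L$.

We choose constants $\delta,N,\theta,\eta$ in this order. None of them depends on $m$, $M$ or the list of terms.

*Step 1: isolating the tree fields.* For every term $\nu$, every tree $\tau$ in the expansion of $H_\nu$, and every subset $Q\subseteq\tau^\circ$, make a separate copy of the private nodes of $\tau$. Include the placements of $Q$ with weight $\delta$, using the input nodes of term $\nu$. Omit the other placements, including the top one.

Every node has load $O(\delta)$, because of the bound $\Delta$. By Lemma 12(i), the actual trajectory $u(t)$ of the input nodes satisfies $\|u(t)-\xi\|_\infty=O(\delta)$.

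Regard $u$ as a given function. Let $z(t;w,u)$ solve the private equations of $\tau$ with weights $w$, driven by the input nodes of term $\nu$. The copy indexed by $Q$ follows $z(t;\delta\mathbf 1_Q,u)$. Define
$$\Gamma_{\nu\tau Q}(t)=g^\tau\big(p,z(t;\delta\mathbf 1_Q,u)\big).$$
All copies are driven by the same $u$, although they all perturb it. With $d=|\tau^\circ|$, we therefore have the exact identity
$$\sum_Q(-1)^{d-|Q|}\Gamma_{\nu\tau Q}(t)=\int_{[0,\delta]^d}\partial_{w_1}\cdots\partial_{w_d}\,g^\tau\big(p,z(t;w,u)\big)\,dw.$$

The state $z$ and its mixed derivatives in $w$ solve a fixed finite system of variational equations, whose right side is smooth in these unknowns, in $w$ and in $u(t)$. By Gronwall's inequality, the integrand differs by $O(\delta)$ from its value at $w=0$, $u\equiv\xi$, uniformly in $t$ and $\xi$. That value is given by (4).

Set
$$\lambda_{\nu\tau Q}=(-1)^{d-|Q|}\,c_\tau\,(d+1)!\,\delta^{-d}.$$
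Then
$$\sum_{\tau,Q}\lambda_{\nu\tau Q}\int_0^1\Gamma_{\nu\tau Q}(t)\,dt=\sum_\tau c_\tau V_\tau(p,\xi^\nu)+O(\delta). \tag{9}$$
Fix $\delta$ so that the error in (9) is at most $\varepsilon$ and the load is at most $L_0/4$. Let $\Lambda$ be a bound on $\sum_{\tau,Q}|\lambda_{\nu\tau Q}|$ that is valid for every function in $\mathcal H$.

*Step 2: a readout with both signs.* Build a separate chain of nodes $q_{\ell N},\dots,q_1,q_0=o$, whose initial values follow the closed walk $N$ times. Join consecutive nodes by the corresponding link, with weight $\theta$. Put the remaining ports of each link on new nodes, initialized at the point of that link. Each node $q_{\ell k}$ has state $p+O(\theta)$ on $[0,1]$. Here and below, the constants in $O(\theta)$ may depend on $N$.

Let $\psi_k(t)$ be the sensitivity of $x_o(1)$ to the state of $q_{\ell k}$ at time $t$. A Jacobian entry vanishes unless its two nodes share a placement. The unique shortest path from $q_{\ell k}$ to $o$ is along the chain and has $\ell k$ steps. The first nonzero term of the Peano–Baker series therefore gives
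$$\psi_k(t)=\theta^{\ell k}\left(\frac{(-\kappa)^k(1-t)^{\ell k}}{(\ell k)!}+O(\theta)\right).$$

Define the positive numbers
$$\beta_k=\binom Nk\frac{(\ell k)!}{(\kappa\theta^\ell)^k},\qquad 0\le k\le N.$$
Each $\beta_k\psi_k$ stays bounded as $\theta\to0$. With $E_N(t)=(1-(1-t)^\ell)^N$, the binomial theorem gives
$$\beta_0\psi_0=1+O(\theta),\qquad \sum_{k=1}^N\beta_k\psi_k=-1+E_N+O(\theta). \tag{10}$$
By dominated convergence, $\int_0^1E_N\to0$ as $N\to\infty$.

*Step 3: connecting the two parts.* Consider a copy from Step 1 with coefficient $\lambda$.

- If $\lambda>0$, add its top placement with root on $q_0$ and weight $\eta\lambda/M$.
- If $\lambda<0$, add its top placement once for each $k=1,\dots,N$, with root on $q_{\ell k}$ and weight $\eta|\lambda|\beta_k/M$.

The vector field is now $f^0+\eta f^1$, where $f^0$ comes from Steps 1 and 2. The load of $f^1$ is at most $L_1=\Lambda\sum_k\beta_k$.

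At $\eta=0$, the chain is disconnected from the inputs and the copies. Thus $\Phi_o$ is then independent of $\xi$, and a forcing on a private node has no first-order effect on it. A placement added at $q_{\ell k}$ contributes
$$\frac{|\lambda|}{M}\int_0^1\beta_k\psi_k(t)\,g^\tau\big(x_{q_{\ell k}}(t),z(t)\big)\,dt$$
to $\partial_\eta\Phi_o|_{\eta=0}$, where $z$ is the trajectory of its copy. The last factor is $\Gamma_{\nu\tau Q}(t)+O(\theta)$, and $|\Gamma_{\nu\tau Q}|\le G$. By (10),
$$\left|\partial_\eta\Phi_o|_{\eta=0}-\frac1M\sum_{\nu,\tau,Q}\lambda_{\nu\tau Q}\int_0^1\Gamma_{\nu\tau Q}\right|\le\Lambda\left(G\int_0^1E_N+O(\theta)\right). \tag{11}$$

Choose $N$, and then $\theta$, so that the right side is at most $\varepsilon$ and the chain has load at most $L_0/4$. By (6), (9) and (11), the derivative $\partial_\eta\Phi_o|_{\eta=0}$ is within $3\varepsilon$ of $H(\xi)$ plus a constant.

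By Lemma 12(iii), we can choose $\eta$ so that the Taylor remainder is at most $\eta\varepsilon$ and $\eta L_1\le L_0/4$. This proves (2) with $4\varepsilon$, for a network of load at most $L_0/2$.

*Step 4: rational data.* All prescribed initial values and all weights come from a fixed finite list, except that the weights of Step 3 are listed numbers divided by $M$. A node carries $O(1)$ placements from Steps 1 and 2, and $O(M)$ from Step 3.

Replace each listed weight by a nearby positive rational. Replace each prescribed initial value by a short rational interval containing it. By Lemma 12(ii), these choices can be made once, for all instances, so that $\Phi_o$ changes by at most $\eta\varepsilon$ and the load stays at most $L_0$. The network is then obtained by copying fixed blocks and dividing some weights by $M$, which takes polynomial time. ∎

## V. Hardness of interval reachability

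We use the bounded-degree form of Label Cover. It follows from Raz's parallel repetition theorem [20], applied to Feige's gap version of 3SAT with five occurrences per variable [21].

**Lemma 14 ([20], [21]).** For every $\alpha\in(0,1)$ there are integers $P,\Delta$ for which the following is NP-hard. An instance has variables with labels in $\{1,\dots,P\}$ and constraints on pairs of distinct variables, each variable occurring in at most $\Delta$ constraints. Distinguish instances where some labeling satisfies all constraints from instances where every labeling satisfies at most a fraction $\alpha$ of them.

**Theorem 15.** Let the library be irreducible and neither monotone nor affine. For every $\rho\ge1$ and $L>0$ there are $\eta>0$ and a compact $K$ such that, on the inputs of Problem 1, it is NP-hard to distinguish
$$|R_o|\ge\frac{3\eta}4\qquad\text{from}\qquad|R_o|\le\frac{3\eta}{8\rho}.$$

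*Proof.* Apply Lemma 14 with $\alpha=1/(8\rho)$. Let $\chi_0,\dots,\chi_P$ be the piecewise linear hat functions on a grid of $P+1$ points spanning $J$. They are nonnegative and sum to one. For a relation $\mathcal C\subseteq\{1,\dots,P\}^2$, put
$$H_{\mathcal C}(y,y')=\sum_{(k,l)\in\mathcal C}\chi_k(y)\chi_l(y').$$
These functions form a fixed finite set $\mathcal H$.

Given an instance, let $H$ be the average of these functions over its constraints. Give variable $j$ the label $k$ with probability $\chi_k(\xi_j)$, independently for different $j$, where label $0$ satisfies no constraint. Then $H(\xi)$ is the expected fraction of satisfied constraints. Grid points give all deterministic labelings. Hence $\min H=0$, and $\max H$ is the largest fraction that a labeling can satisfy.

Apply Theorem 13 with $\varepsilon=\alpha$. The resulting network satisfies
$$\big|\,|R_o|-\eta\max H\,\big|\le2\alpha\eta.$$
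A satisfiable instance gives $|R_o|\ge(1-2\alpha)\eta\ge3\eta/4$. An instance of the other kind gives $|R_o|\le3\alpha\eta=3\eta/(8\rho)$. ∎

The reduction stores finitely many rational constants. It therefore needs no computability assumption on the components.

*Proof of Theorem 5.* Lemma 7 gives (a) ⇒ (b) ⇒ (c) and the polynomial-time algorithm.

For (c) ⇒ (d), suppose the library is universal. Take $m=1$, $\varepsilon=1/4$, and a function $H$ that is zero at both ends of $J$ and one at its midpoint. On the box $J\times\{x'\}$, the maximum of $\Phi_o$ is not attained at a vertex. Thus (c) fails.

If (a) fails, Theorem 13 with $\mathcal H=\{H\}$, $r=m$ and $M=\Delta=1$ shows that the library is universal. This proves (d) ⇒ (a).

Finally, suppose that (a) fails and take $\varepsilon=\eta/4$, with $\eta$ and $K$ from Theorem 15. A solution of Problem 1 has length at least $3\eta/4$ in the first case of that theorem and at most $5\eta/8$ in the second. Comparing its length with a fixed rational threshold distinguishes the two cases. ∎

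## VI. Examples

Two observations make Theorem 5 easy to apply. A one-type library is monotone exactly when no link has negative gain. In an affine library,
$$\partial_jg_i(z)=c_{ij}\,h'_{s_j}(z_j)/h'_{s_i}(z_i)\qquad(j\ne i),$$
so each $\partial_jg_i$ has constant sign and each product $B\gamma'$ is constant. All libraries below have one type and are irreducible by Remark 3.

### A. Traffic networks

Let the states be normalized densities in $(0,1)$. Take the inflow $1-z$, the outflow $-z$, and the transfer between two roads
$$g(z)=z_1(1-z_2)\,(-1,\,1).$$
This library is monotone, so two simulations give the tight box for every network. It is not affine, since it has the input field $B(y)=y$ and an observation with constant nonzero derivative.

Now add a smooth first-in-first-out diverge, in which congestion on either branch slows both:
$$g(z)=z_1(1-z_2)(1-z_3)\,\big(-1,\tfrac12,\tfrac12\big).$$
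Here $\partial_3g_2<0$. This one junction makes the library universal and its reachability problem NP-hard. It is a smooth analogue of the junction in [5], whose minimum function lies outside our assumptions.

### B. Kuramoto oscillators

Take phases in an open interval $I$, the drifts $\pm1$, and the coupling
$$g(z)=\big(\sin(z_2-z_1),\ \sin(z_1-z_2)\big).$$
The gains are $\cos(z_2-z_1)$. If $|I|\le\pi/2$, the library is monotone. If $|I|>\pi/2$, the gains change sign, so it is neither monotone nor affine. Unless P = NP, the familiar limit $\pi/2$ for monotonicity is therefore also the exact limit for polynomial-time enclosures with a constant-factor guarantee.

### C. Population and reaction networks

On $(0,\infty)$, the Lotka–Volterra competition term $(-z_1z_2,\,0)$ has negative gain, and $B\gamma'$ is a nonzero multiple of $y$. It is universal by itself. The same calculation applies to the mass-action reaction $A+B\to C$, whose component is $z_1z_2(-1,-1,1)$.

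The Gompertz competition term $(-z_1\log z_2,\,0)$ also has negative gain. Together with the growth terms $\pm z$ and $-z\log z$, it forms an affine library with $h=\log$. Every network built from it has sign-stable sensitivity.

## VII. Conclusion

For finite irreducible libraries of smooth components with scalar nodes, sign-stable sensitivity holds throughout a class exactly when the class is monotone or affine. Every other such class approximates all continuous functions on a small cube, after rescaling of the output, and its reachable intervals are NP-hard to approximate within any constant factor. Unless P = NP, the sufficient condition of [4], [5] is thus also necessary for efficient tight reachability analysis at the level of these classes.

The classification does not cover reducible libraries. These include uncertain constant parameters, viewed as nodes that nothing influences, and Remark 6 shows that further cases occur among reducible libraries. Nonsmooth components, vector-valued nodes and restricted network topologies also remain to be classified.

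## References

[1] S. Coogan and M. Arcak, "Efficient finite abstraction of mixed monotone systems," *Proc. HSCC*, 2015.

[2] H. L. Smith, *Monotone Dynamical Systems*, American Mathematical Society, 1995.

[3] D. Angeli and E. D. Sontag, "Monotone control systems," *IEEE Trans. Automatic Control*, vol. 48, 2003.

[4] B. Xue, M. Fränzle and P. N. Mosaad, "Just scratching the surface: Partial exploration of initial values in reach-set computation," *Proc. IEEE CDC*, 2017.

[5] P.-J. Meyer, S. Coogan and M. Arcak, "Sampled-data reachability analysis using sensitivity and mixed-monotonicity," *IEEE Control Systems Letters*, vol. 2, 2018; arXiv:1803.02214.

[6] P.-J. Meyer and M. Arcak, "Interval reachability analysis using second-order sensitivity," *Proc. IFAC World Congress*, 2020.

[7] L. Yang and N. Ozay, "Tight decomposition functions for mixed monotonicity," *Proc. IEEE CDC*, 2019.

[8] M. Abate, M. Dutreix and S. Coogan, "Tight decomposition functions for continuous-time mixed-monotone systems with disturbances," *IEEE Control Systems Letters*, vol. 5, 2021.

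[9] V. Kreinovich, A. Lakeyev, J. Rohn and P. Kahl, *Computational Complexity and Feasibility of Data Processing and Interval Computations*, Kluwer, 1998.

[10] J. Liu, I. Tabbara, H. Sibai and E. Mallada, "On the limits of sampling-based reachability: Geometry, dynamics, and sample complexity," arXiv:2607.18606, 2026.

[11] E. L. Post, *The Two-Valued Iterative Systems of Mathematical Logic*, Princeton University Press, 1941.

[12] T. J. Schaefer, "The complexity of satisfiability problems," *Proc. STOC*, 1978.

[13] A. Wurm, "Complexity of reachability problems in neural networks," *Proc. Reachability Problems*, 2023.

[14] Q. Li, T. Lin and Z. Shen, "Deep learning via dynamical systems: An approximation perspective," arXiv:1912.10382, 2019.

[15] J. Cheng, Q. Li, T. Lin and Z. Shen, "Interpolation, approximation and controllability of deep neural networks," arXiv:2309.06015, 2023.

[16] Y. Cai and Y. Duan, "Achieving universal approximation and universal interpolation via nonlinearity of control families," arXiv:2510.03676, 2025.

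[17] P. Lipka-Bartosik, G. Blasi, J. Lalueza Puértolas, G. Haack, M. Perarnau-Llobet and N. Brunner, "Thermodynamic networks: Harnessing non-equilibrium steady states for computation," arXiv:2605.15985, 2026.

[18] J. C. Butcher, "An algebraic theory of integration methods," *Mathematics of Computation*, vol. 26, 1972.

[19] M. Leshno, V. Ya. Lin, A. Pinkus and S. Schocken, "Multilayer feedforward networks with a nonpolynomial activation function can approximate any function," *Neural Networks*, vol. 6, 1993.

[20] R. Raz, "A parallel repetition theorem," *SIAM Journal on Computing*, vol. 27, 1998.

[21] U. Feige, "A threshold of ln n for approximating set cover," *Journal of the ACM*, vol. 45, 1998.
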